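\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ten}{\otimes}
\newcommand{\la}{\lambda}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Zq}{\mathbb Z_q}
\newcommand{\Esq}{E_{sq}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\title{Limits of Entanglement Monogamy for Heralded Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gao, Junge and LaRacuente showed that when a random $k$ out of $n$ systems
survive, their squashed entanglement with a reference $B_0$ is at most
$S(B_0)/\lfloor n/k\rfloor$. We prove that this constant is optimal, rounding
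included, whenever $k\ge n/3$. In particular, half of the entanglement can
survive any erasure rate below $2/3$. More generally, on any family of sets
of parties with no three pairwise disjoint members, pairwise monogamy is
asymptotically the only upper bound on squashed entanglement. We also show
that superadditivity of quantum and private capacity need not decay faster
than linearly in the success probability. After a finite enlargement, any
Pauli-covariant channel keeps almost all of its regularized capacity per
success, however rare successes are, if failures are Bell measurements.
\end{abstract}

\maketitle

\section{Introduction}

In a heralded channel only some of the inputs get through. The receiver
learns which ones, but the sender must prepare the input without knowing.
Because entanglement is monogamous, one expects little of it to reach a small
random set of survivors. Gao, Junge and LaRacuente \cite{GJL} made this
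precise. Let $Z_k$ be the channel that keeps a uniformly random $k$-subset of
the systems $A_1,\dots,A_n$ and announces the subset. Their \emph{heralded
averaging} lemma \cite[Lemma 3.1]{GJL} bounds the squashed entanglement
between the output and any reference system $B_0$:
\begin{equation}\label{eq:GJL}
\Esq(B_0,Z_k)_\rho\le \frac{S(B_0)_\rho}{\lfloor n/k\rfloor}.
\end{equation}
This is the starting point for their capacity estimates. For a fixed channel
composed with an erasure of success probability $\la$, they bound the gap
between classical capacity and Holevo information by
$O(\la^{5/4}\log\frac1\la)$, where convexity alone gives $O(\la)$. They
conjecture near-additivity for all flagged channels whose likely branch is
strongly additive, and they leave open how monogamy affects quantum and
private capacity \cite[Sections 1 and 6.1]{GJL}.

We examine how far the lemma and the faster-than-linear decay can be pushed.
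The rounding in \eqref{eq:GJL} comes from packing disjoint $k$-sets into
$[n]=\{1,\dots,n\}$. For $k>n/2$ it is known to be necessary, since quantum
secret sharing lets every $k$-set recover all of the entanglement \cite{CGL}.
For $k\le n/2$ it looks like an artifact of the proof. The sets that can
recover a quantum secret intersect pairwise, so by the Erd\H{o}s--Ko--Rado
theorem \cite{EKR} they include at most a fraction $k/n$ of the $k$-sets.
Handing the secret to a single party already achieves this fraction. The same
fraction governs the recent ``distributed monogamy'' bound of Ahmed and Smith
\cite{AS} on recovering a maximally entangled state from a random set of
parties. This suggests the following question.

\medskip
\noindent\textbf{Question.} \textit{For $k\le n/2$, can the right side of
\eqref{eq:GJL} be replaced by $\frac kn S(B_0)$?}
\medskip

The answer is no. For $n/3\le k\le n/2$, the constant in \eqref{eq:GJL}
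cannot be lowered at all.

\subsection{Main contributions}
Let $Z_\la$ be the erasure channel with success probability $\la$, and define
\[
c(k,n)=\sup_\rho\frac{\Esq(B_0,Z_k)_\rho}{S(B_0)_\rho},\qquad
c(\la)=\sup_{n,\rho}\frac{\Esq(B_0,Z_\la^{\ten n})_\rho}{S(B_0)_\rho}.
\]
The suprema run over states with $S(B_0)>0$ on systems of arbitrary finite
dimension.

\begin{theorem}\label{thm:stair}
For $n/3\le k\le n$ and for $1/3\le\la\le1$,
\[
c(k,n)=\frac1{\lfloor n/k\rfloor},\qquad
c(\la)=\frac1{\lfloor 1/\la\rfloor}.
\]
\end{theorem}

The new cases are $n/3<k<n/2$ and $1/3<\la<1/2$. They show that $c(\la)$
jumps from $1/3$ to $1/2$ at $\la=1/3$, well inside the range where the
erasure channel has no quantum capacity. The theorem follows from a
construction that applies to much more general patterns of loss. We write
$A^R$ for the systems $A_i$ with $i\in R$.

\begin{theorem}\label{thm:region}
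Let $\F$ be a family of $m$ nonempty subsets of $[n]$, no three of which are
pairwise disjoint. Suppose the numbers $e_R\in[0,1]$, $R\in\F$, satisfy
\begin{equation}\label{eq:pair}
e_R+e_T\le1\qquad\text{whenever }R\cap T=\emptyset .
\end{equation}
Then for every integer $N\ge1$ there is a pure state on $B_0A_1\cdots A_n$
with
\[
\log|B_0|\le N+m(m+1)\qquad\text{and}\qquad
\Esq(B_0,A^R)\ge e_RN\quad\text{for all }R\in\F .
\]
\end{theorem}

Conversely, monogamy forces \eqref{eq:pair} on the ratios
$\Esq(B_0,A^R)/S(B_0)$ of every state. On such families, monogamy is
therefore asymptotically the only upper bound.

The closest earlier construction is the flower state of Horodecki et al.\
\cite{HHHO}. Christandl and Winter \cite{CW05} computed its squashed
entanglement from an uncertainty relation, using the fact that the purifying
party holds a classical value in an unknown basis. We use their mechanism.
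The difficulty here is that one state must work for every $R$ at once,
although the purifying side $R^c$ contains other sets of $\F$, which must be
just as correlated with $B_0$ as $R$ is. We resolve this with one random mask
for each $R$, stored in an unknown basis and secret-shared among the parties
outside $R$.

Our second construction concerns capacities. For channels $\Phi,\Psi$ with a
common input, consider the flagged channel
\[
Z_\la(\Phi;\Psi)(\rho)=\la\,\Phi(\rho)\oplus(1-\la)\,\Psi(\rho).
\]
Let $Q,P$ denote the quantum and private capacities, and $Q^{(1)},P^{(1)}$
their single-letter versions. A \emph{complete measurement} is a channel that
measures in an orthonormal basis and outputs the result. It is strongly
additive for both quantities, and both of its capacities vanish.

\begin{theorem}\label{thm:swap}
Let $\Phi$ be a Pauli-covariant channel on $\ell$ qubits, and let $w\ge1$ be
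an integer. There are channels $\Phi_w,\Psi_w$ on $2w\ell$ qubits, where
$\Psi_w$ is a complete measurement and $\Phi_w$ is the tensor product of
$\Phi$ with a complete measurement, that have the following property. For
$F\in\{Q,P\}$ and every $\la\in(0,1]$, the channel
$\N_\la=Z_\la(\Phi_w;\Psi_w)$ satisfies
\[
F^{(1)}(\N_\la)=\la F^{(1)}(\Phi),\qquad
\la\Big(F(\Phi)-\frac{6\ell}{\sqrt w}\Big)\le F(\N_\la)\le\la F(\Phi).
\]
\end{theorem}

The two branches do not depend on $\la$. So for these capacities the linear
bound from convexity is optimal, and as $w\to\infty$ so is its coefficient.
The faster-than-linear form of the conjecture in \cite{GJL} thus does not
extend to $Q$ or $P$. Corollary \ref{cor:ext} gives a gap of order
$\la\log D$ in input dimension $D$. Both superadditive and additive flagged
channels were known before \cite{LLS,SW}. If the likely branch is the
identity, then $Q=Q^{(1)}$ for small $\la$ by the low-noise theorem of
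Bhalerao et al.\ \cite[Theorem 2]{BLL}. Theorem \ref{thm:swap} shows that
strong additivity of the likely branch is not enough for such a conclusion,
even to first order in $\la$.

Section \ref{sec:prelim} collects the standard facts we use. Section
\ref{sec:lock} gives the main construction, and Section \ref{sec:sharp}
derives Theorems \ref{thm:stair} and \ref{thm:region} from it. Section
\ref{sec:cap} proves Theorem \ref{thm:swap}. Section \ref{sec:disc} discusses
what remains open.

\section{Preliminary}\label{sec:prelim}

All systems are finite dimensional, and logarithms are to base two.

\subsection{Channel and capacity}
For a channel $\Gamma:A\to B$ with environment $E$, consider
\begin{equation}\label{eq:diff}
I(X;B)-I(X;E).
\end{equation}
Then $Q^{(1)}(\Gamma)$ is half the maximum of \eqref{eq:diff} over pure
inputs $\rho^{XA}$, and $P^{(1)}(\Gamma)$ is its maximum over
classical-quantum inputs. We have $Q^{(1)}\le P^{(1)}$, and for $F\in\{Q,P\}$
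the capacity is
$F(\Gamma)=\lim_m\frac1mF^{(1)}(\Gamma^{\ten m})
=\sup_m\frac1mF^{(1)}(\Gamma^{\ten m})$ \cite{Dev}. We use three elementary
properties.
\begin{enumerate}
\item[(C1)] For a flagged mixture of channels, \eqref{eq:diff} is the average
of its values for the branches. This holds because $B$ and $E$ both receive
the flag.
\item[(C2)] Encoding by an isometry, or applying a channel to the output,
does not increase $F^{(1)}$.
\item[(C3)] If $\Delta$ is a complete measurement, then \eqref{eq:diff}
vanishes for every input of $\Delta$, and
$F^{(1)}(\Delta\ten\Gamma)=F^{(1)}(\Gamma)$ for every $\Gamma$.
\end{enumerate}
For (C3), note that the output and the environment both receive the outcome
of $\Delta$. By the chain rule, \eqref{eq:diff} is the average of its values
for $\Gamma$ on the conditional inputs, and these are again pure or
classical-quantum. This is a special case of the strong additivity of
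Hadamard channels \cite{WY}.

A channel $\Phi$ on $\ell$ qubits is \emph{Pauli-covariant} if for each Pauli
operator $W$ there is a unitary $W'$ with
$\Phi(W\rho W^*)=W'\Phi(\rho)W'^*$ for all $\rho$. Pauli channels and erasure
channels are examples.

\subsection{Squashed entanglement}
The squashed entanglement \cite{CW04} is
$\Esq(B,A)_\rho=\frac12\inf I(B;A|E)$, where the infimum is over extensions
$\rho^{BAE}$. It is convex, additive on tensor products, and nonincreasing on
average under local operations and classical communication. On pure states it
equals $S(B)$. It is also monogamous \cite{KW}: for pairwise disjoint sets
$R_1,\dots,R_L$,
\begin{equation}\label{eq:mono}
\sum_{j=1}^L\Esq(B_0,A^{R_j})_\rho\le S(B_0)_\rho .
\end{equation}
Suppose a channel $Z$ keeps $A^R$ with probability $p_R$ and announces $R$.
Convexity, together with monotonicity under reading the flag, gives
\begin{equation}\label{eq:flag}
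\Esq(B_0,Z)_\rho=\sum_Rp_R\,\Esq(B_0,A^R)_\rho .
\end{equation}

\subsection{Uncertainty and secret sharing}
Fix $q\ge2$, and let $U$ be the Fourier transform on
$\mathbb C^q=\operatorname{span}\{\ket z:z\in\Zq\}$. We use the uncertainty
relation with side information \cite{RB,BCC}. It states that if $X_0,X_1$ are
the outcomes of measuring a $q$-dimensional system $C$ in two mutually
unbiased bases, then every state on $CEE'$ satisfies
\begin{equation}\label{eq:unc}
S(X_0|E)+S(X_1|E')\ge\log q .
\end{equation}
The next lemma is a form of the argument in \cite{CW05}.

\begin{lemma}\label{lem:unc}
Let $\M:\mathbb C^q\to EE'$ be a channel. For $t\in\{0,1\}$ put
\[
\omega_t=\frac1q\sum_{z\in\Zq}\ketbra z^X\ten\M\big(U^t\ketbra zU^{-t}\big).
\]
Then $\frac12\sum_{t}\big(S(X|E)_{\omega_t}+S(X|E')_{\omega_t}\big)\ge\log q$.
\end{lemma}

\begin{proof}
Apply $\M$ to half of a maximally entangled state, and call the other half
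$C$. Measuring $C$ in the complex conjugate of the basis $\{U^t\ket z\}$
produces $\omega_t$. These two bases are mutually unbiased. Add
\eqref{eq:unc} to the same inequality with $E$ and $E'$ exchanged.
\end{proof}

For a nonempty set $T\subseteq[n]$ and $y\in\Zq$, define the state
\[
\ket{\Sigma_T(y)}=q^{-(|T|-1)/2}
\sum_{a\in\Zq^T:\ \sum_ia_i=y}\ \bigotimes_{i\in T}\ket{a_i},
\]
in which party $i$ holds the share $a_i$. It has two evident properties.
\begin{enumerate}
\item[(S1)] The parties in $T$ can jointly apply a unitary that takes
$\ket{\Sigma_T(y)}$ to $\ket y$ tensored with a fixed vector.
\item[(S2)] Any one party in $T$ can turn $\ket{\Sigma_T(y)}$ into
$\ket{\Sigma_T(y+b)}$ by adding $b$ to its share.
\end{enumerate}
Quantum secret sharing is possible for every intersecting family
\cite{Got,Smi}. We use the following explicit scheme.

\begin{lemma}\label{lem:qss}
Let $\G$ be a nonempty family of nonempty, pairwise intersecting sets, and
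define the isometry $V_\G\ket z=\bigotimes_{T\in\G}\ket{\Sigma_T(z)}$. For
each $T\in\G$, there is a unitary on the registers of the parties in $T$ that
takes $V_\G\ket\phi$ to $\ket\phi$ tensored with a fixed vector, for all
$\phi\in\mathbb C^q$. The register containing $\ket\phi$ is held in $T$.
\end{lemma}

\begin{proof}
Extract $\ket z$ from $\ket{\Sigma_T(z)}$ by (S1). For each other $T'\in\G$,
subtract $z$ coherently from a share of $\Sigma_{T'}$ held in $T\cap T'$. By
(S2) this leaves $\ket{\Sigma_{T'}(0)}$. The claim follows by linearity.
\end{proof}

\section{Locked Sharing}\label{sec:lock}

\begin{theorem}\label{thm:core}
Let $\F$ be a family of $m\ge1$ nonempty subsets of $[n]$, no three of which
are pairwise disjoint. For every integer $q\ge2$ there is a pure state $\psi$
on $B_0A_1\cdots A_n$ with $S(B_0)=\log|B_0|=\log q+m$ and
\[
\Esq(B_0,A^R)_\psi\ge\tfrac12\log q\qquad\text{for all }R\in\F .
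\]
If $R\in\F$ meets every member of $\F$, then $\Esq(B_0,A^R)_\psi\ge\log q$.
\end{theorem}

We first construct the state. For $R\in\F$ let
\[
\F_R=\{T\in\F:\ T\cap R=\emptyset\}.
\]
Note that $T\in\F_R$ if and only if $R\in\F_T$. The hypothesis says that the
members of each $\F_R$ intersect pairwise.

Fix a party $o(R)\in R$ for each $R$. If $\F_R$ is nonempty, let
$V_R=V_{\F_R}$ be the isometry of Lemma \ref{lem:qss}. All of its output
registers are held outside $R$. If $\F_R$ is empty, let $V_R$ be the identity
map into a register of $o(R)$. For $r\in\Zq$ and $t\in\{0,1\}$ put
\[
\ket{\Lambda_R(r,t)}=\ket r^{D_R}\ten V_RU^t\ket r ,
\]
where the register $D_R$ belongs to $o(R)$. For $x\in\Zq$ and
$\theta\in\{0,1\}^\F$, define the unit vector
\begin{equation}\label{eq:state}
\ket{\psi_{x,\theta}}=q^{-m/2}\sum_{r\in\Zq^\F}\
\bigotimes_{R\in\F}\ket{\Lambda_R(r_R,\theta_R)}\ \ten\
\bigotimes_{T\in\F}\Big|\Sigma_T\Big(x+\sum_{R\in\F_T}r_R\Big)\Big\rangle .
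\end{equation}
Each tensor factor uses its own registers. Finally, let
\[
\ket\psi=(q2^m)^{-1/2}\sum_{x,\theta}
\ket x^X\ket\theta^K\ket\theta^{K'}\ket{\psi_{x,\theta}} .
\]
The reference is $B_0=XK$. The qubit of $K'$ that contains $\theta_R$ belongs
to $o(R)$, and $A_i$ consists of all registers belonging to party $i$.

In words, each set $T$ receives the secret $x$ hidden by the masks $r_R$ of
the sets disjoint from it. The first lemma says that $T$ can remove these
masks if it is told their bases $\theta$.

\begin{lemma}\label{lem:inside}
Fix $\theta$ and $T\in\F$. The reduced states of the vectors
$\psi_{x,\theta}$, $x\in\Zq$, on the registers of $T$ have pairwise
orthogonal supports.
\end{lemma}

\begin{proof}
Consider one term of \eqref{eq:state}. For each $R\in\F_T$ we have
$T\in\F_R$. By Lemma \ref{lem:qss}, the parties in $T$ can extract
$U^{\theta_R}\ket{r_R}$, and then rotate it to $\ket{r_R}$. By (S1) they can
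also extract $\ket{x+\sum_{R\in\F_T}r_R}$, and then subtract the masks from
it. Together these steps form a unitary on the registers of $T$ that depends
on neither $x$ nor $r$. It leaves $\ket x$ in a fixed register in every term.
\end{proof}

The second lemma describes what the parties outside $R$ see. All of their
information about $x$ passes through one $q$-dimensional system, whose basis
$\theta_R$ they do not know. We write $\tr_R$ for the trace over all
registers of the parties in $R$.

\begin{lemma}\label{lem:outside}
Fix $R\in\F$ and the bits $\theta_T$ for $T\ne R$. There are channels $\M_y$,
$y\in\Zq$, such that for all $x\in\Zq$ and both values of $\theta_R$,
\[
\tr_R\ketbra{\psi_{x,\theta}}=\frac1q\sum_{y\in\Zq}
\M_y\big(U^{\theta_R}\ketbra{y-x}U^{-\theta_R}\big).
\]
If $\F_R$ is empty, then each $\M_y$ has a constant output.
\end{lemma}

\begin{proof}
Consider the second tensor product in \eqref{eq:state}. For each $T\in\F$
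that meets $R$, subtract $x$ from one share of $\Sigma_T$ held in $T\cap R$.
This is a unitary on the registers of $R$, so it does not change the partial
trace. By (S2), these factors no longer involve $x$. They do not involve
$r_R$ either, because $R\notin\F_T$.

The remaining factors $\Sigma_T$ have $R\in\F_T$, so they depend on $x$ and
$r_R$ only through $y=x+r_R$. The new vector therefore has the form
\[
q^{-1/2}\sum_{y\in\Zq}\ket{y-x}^{D_R}\ten V_RU^{\theta_R}\ket{y-x}
\ten\ket{\xi_y},
\]
with unit vectors $\xi_y$ that depend on neither $x$ nor $\theta_R$. The
register $D_R$ is held in $R$, and tracing it out removes the cross terms in
$y$. The formula now holds with
\[
\M_y(\sigma)=\tr_R\big(V_R\sigma V_R^*\ten\ketbra{\xi_y}\big).
\]
If $\F_R$ is empty, the whole output of $V_R$ is traced out.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:core}}]
By Lemma \ref{lem:inside}, the vectors $\ket\theta^{K'}\ket{\psi_{x,\theta}}$
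are orthonormal. Hence $B_0$ is maximally mixed, of dimension $q2^m$.

Fix $R\in\F$. Since $\psi$ is pure, every extension of its marginal on
$B_0A^R$ is obtained by applying an isometry $A^{R^c}\to EE'$ and discarding
$E'$. Fix such an isometry. Measure $K$ in the standard basis, and call the
uniformly distributed outcome $\Theta$. Data processing and the chain rule
give
\[
I(XK;A^R|E)\ \ge\ I(X\Theta;A^R|E)\ \ge\ I(X;A^R|E\Theta).
\]
Given $\Theta=\theta$, the state on $XA^REE'$ is pure, so
$S(X|A^RE)_\theta=-S(X|E')_\theta$. Therefore
\begin{equation}\label{eq:sum}
I(B_0;A^R|E)\ \ge\ \mathbb E_\theta\big[S(X|E)_\theta+S(X|E')_\theta\big].
\end{equation}

We next compute the marginal on $XEE'$ given $\theta$. It is block diagonal
in $x$, by Lemma \ref{lem:inside} applied with $T=R$. By Lemma
\ref{lem:outside} it equals
\[
\frac1q\sum_{y}\Big(\frac1q\sum_x\ketbra x^X\ten
\M'_y\big(U^{\theta_R}\ketbra{y-x}U^{-\theta_R}\big)\Big).
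\]
Here $\M'_y$ applies $\M_y$, appends the qubits of $K'$ held outside $R$, and
then applies the isometry into $EE'$. The qubit containing $\theta_R$ is held
inside $R$, so $\M'_y$ does not depend on $\theta_R$.

After relabelling $z=y-x$ on $X$, the state in parentheses is the state
$\omega_{\theta_R}$ of Lemma \ref{lem:unc} for the channel $\M'_y$.
Conditional entropy is concave, so the right side of \eqref{eq:sum} is at
least the average, over $y$ and the bits $\theta_T$ with $T\neq R$, of
\[
\frac12\sum_{t\in\{0,1\}}\big(S(X|E)_{\omega_t}+S(X|E')_{\omega_t}\big).
\]
By Lemma \ref{lem:unc} this is at least $\log q$. If $R$ meets every member
of $\F$, then $\M'_y$ has a constant output, and the expression equals
$2\log q$. The extension was arbitrary, so both bounds follow.
\end{proof}

\begin{rem}
For $n=5$, take the five cyclically adjacent pairs. Every party lies in two
of them, so a fractional version of \eqref{eq:mono} would bound
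$\sum_{i\in\mathbb Z_5}\Esq(B_0,A_iA_{i+1})$ by $2S(B_0)$. In our state this
sum is at least $\frac52(S(B_0)-5)$.
\end{rem}

\begin{rem}
As for flower states, the entanglement is lockable. Suppose some $T\in\F$ is
disjoint from $R$. By Lemma \ref{lem:inside}, discarding the $m$ qubits of
$K$ leaves a state on $XA^R$ that is classical on $X$, and hence separable.
We make no claim that the distillable entanglement is large.
\end{rem}

\section{Sharp Constants for Heralded Averaging}\label{sec:sharp}

\subsection{Heralding with an arbitrary distribution}
Theorem \ref{thm:region} reduces the best averaging constant to a linear
program. This covers, for example, every correlated loss process that always
leaves more than a third of the systems.

\begin{cor}\label{cor:lp}
Let $\F$ be a family of nonempty sets, no three of which are pairwise
disjoint. Let $p$ be a probability distribution on $\F$, and let $Z$ be the
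channel that keeps $A^R$ with probability $p_R$ and announces $R$. Then
\[
\sup_\rho\frac{\Esq(B_0,Z)_\rho}{S(B_0)_\rho}
=\max\Big\{\sum_{R\in\F}p_Re_R:\ e\in[0,1]^\F
\text{ satisfies \eqref{eq:pair}}\Big\}.
\]
\end{cor}

\subsection{Proofs}

\begin{proof}[{\bf Proof of Theorem \ref{thm:stair}}]
The upper bound on $c(k,n)$ is \eqref{eq:GJL}. For $c(\la)$, let
$L=\lfloor1/\la\rfloor$. Put each position independently into one of the sets
$R_1,\dots,R_L$, with probability $\la$ for each set, or else into none of
them. These sets are disjoint, and each is distributed as the set of
survivors. Averaging \eqref{eq:mono} and using \eqref{eq:flag} gives
$c(\la)\le1/L$.

A maximally entangled state on $B_0A_1$ shows that $c(k,n)\ge k/n$ and
$c(\la)\ge\la$. This settles the cases $n=3k$ and $\la=1/3$.

Now let $L=\lfloor n/k\rfloor\in\{1,2\}$, and let $\F$ consist of all
$k$-subsets of $[n]$. No three of them are pairwise disjoint, and if $L=1$
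any two of them meet. Theorem \ref{thm:core} gives a state with
\begin{equation}\label{eq:ksets}
S(B_0)=\log q+\binom nk,\qquad
\Esq(B_0,A^R)\ge\frac{\log q}L\quad\text{whenever }|R|\ge k .
\end{equation}
Letting $q\to\infty$ proves $c(k,n)\ge1/L$.

Finally, let $L=\lfloor1/\la\rfloor\in\{1,2\}$ and take $n=(L+1)k-1$. By
\eqref{eq:flag} and \eqref{eq:ksets}, again with $q\to\infty$,
\[
c(\la)\ge\frac1L\Pr\big[\operatorname{Bin}(n,\la)\ge k\big].
\]
Since $\la>1/(L+1)$, this probability tends to $1$ as $k\to\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:region}}]
The polytope defined by \eqref{eq:pair} has half-integral vertices \cite{NT},
and we use the standard rounding that shows this. For $\G\subseteq\F$, let
$g_R(\G)=0$ if $R\notin\G$. If $R\in\G$, let $g_R(\G)=1$ when $R$ meets every
member of $\G$, and $g_R(\G)=\frac12$ otherwise. Choose $s$ uniformly in
$(0,\frac12]$ and put $\G(s)=\{R\in\F:e_R\ge s\}$. We claim that
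\begin{equation}\label{eq:round}
\mathbb E_s\,g_R(\G(s))\ge e_R .
\end{equation}
If $e_R\le\frac12$, then $R\in\G(s)$ with probability $2e_R$, which proves
\eqref{eq:round}. If $e_R>\frac12$, then $R\in\G(s)$ always. With probability
$2e_R-1$ we also have $s>1-e_R$, and then \eqref{eq:pair} excludes from
$\G(s)$ every set disjoint from $R$. So the expectation is at least
$\frac12+\frac12(2e_R-1)=e_R$.

The families $\G(s)$ are nested, so at most $m$ nonempty families $\G_j$
occur with positive probability $\pi_j$. Apply Theorem \ref{thm:core} to each
$\G_j$ with $\log q_j=\lceil\pi_jN\rceil$, and take the tensor product of the
resulting states. Then
\[
\log|B_0|\le\sum_j(\pi_jN+1+m)\le N+m(m+1).
\]
By additivity and \eqref{eq:round},
$\Esq(B_0,A^R)\ge\sum_jg_R(\G_j)\pi_jN\ge e_RN$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:lp}}]
The upper bound follows from \eqref{eq:mono} and \eqref{eq:flag}. For the
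lower bound, apply Theorem \ref{thm:region} to a maximizing $e$ and let
$N\to\infty$.
\end{proof}

\section{Quantum and Private Capacity of Flagged Channels}\label{sec:cap}

When failures are erasures and $\la\le1/2$, both capacities vanish, so there
is no superadditivity to bound. The situation changes when failures are
measurements, because a failed use can teleport \cite{Tel} a codeword onward
to the next use. Routing by a choice of Bell measurements is the idea behind
the garden-hose model \cite{BFSS}. We use it to build a queue that advances
only when the channel succeeds.

\subsection{The channels}
The input consists of registers $L_1,\dots,L_w$ and $M_1,\dots,M_w$, each of
$\ell$ qubits.
\begin{itemize}
\item The channel $\Psi_w$ measures each pair $L_jM_j$ in the Bell basis.
\item The channel $\Phi_w$ applies $\Phi$ to $L_1$. It measures $L_{j+1}M_j$
in the Bell basis for $1\le j<w$, and measures $M_w$ in the standard basis.
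\end{itemize}
All outcomes go to the receiver. Combining Theorem \ref{thm:swap} with a
channel of Smith and Smolin \cite{SS} gives a large gap.

\begin{cor}\label{cor:ext}
There is an absolute constant $\kappa>0$ with the following property. For
infinitely many $D$, there are a channel $\Phi'$ and a complete measurement
$\Psi$, both of input dimension $D$, such that for every $\la\in(0,1]$ the
channel $\N_\la=Z_\la(\Phi';\Psi)$ satisfies
\[
Q^{(1)}(\N_\la)\le P^{(1)}(\N_\la)\le\la,\qquad
P(\N_\la)\ge Q(\N_\la)\ge\kappa\la\log D .
\]
\end{cor}

The order $\la\log D$ is the largest possible when $\Psi$ is a complete
measurement, since (C1) and (C3) give
$P(\N_\la)\le\la P(\Phi')\le\la\log D$.

\subsection{Proofs}
Let $J\sim\operatorname{Bin}(n,\la)$. Let $\Gamma$ be the flagged channel on
$w$ registers of $\ell$ qubits that announces $J$, applies $\Phi$ to the
first $\min(J,w)$ registers, and discards the others.

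\begin{lemma}\label{lem:queue}
If $\Phi$ is Pauli-covariant, then $\Gamma$ is obtained from
$Z_\la(\Phi_w;\Psi_w)^{\ten n}$ by an isometric encoding and a channel on the
output.
\end{lemma}

\begin{proof}
We mark the registers of use $t$ by a superscript. The encoder puts the $w$
inputs into $L^1_1,\dots,L^1_w$. It prepares a standard maximally entangled
state on each pair $M^t_jL^{t+1}_j$ with $t<n$, and puts $\ket0$ into each
$M^n_j$.

The uses act on different registers, so we may follow them in order. We claim
that if $s<w$ successes precede use $t$, then inputs $s+1,\dots,w$ occupy
$L^t_1,\dots,L^t_{w-s}$, up to Pauli operators determined by the earlier
flags and outcomes.

This holds for $t=1$. A failure at $t<n$ teleports each $L^t_j$ to
$L^{t+1}_j$. A success at $t<n$ sends input $s+1$ through $\Phi$, teleports
each $L^t_{j+1}$ to $L^{t+1}_j$, and leaves a basis state in $L^{t+1}_w$.
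Both cases preserve the claim, and in both the measurement outcomes are
uniform and independent of the input. At $t=n$, a success again sends the
next input through $\Phi$.

Thus, for $s\le\min(J,w)$, the $s$-th success applies $\Phi$ to input $s$
conjugated by a Pauli operator that the receiver can compute. By covariance,
the receiver can undo this operator on the output. The receiver keeps $J$ and
these outputs, and discards everything else, including the measurement
outcomes of use $n$. The resulting channel is $\Gamma$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:swap}}]
By (C1) and (C3), $F^{(1)}(\N_\la)=\la F^{(1)}(\Phi_w)=\la F^{(1)}(\Phi)$.
The same properties give, for every $n$,
\[
F^{(1)}(\N_\la^{\ten n})\le\mathbb E\,F^{(1)}(\Phi^{\ten J})
\le\la nF(\Phi).
\]
This proves the upper bound.

For the lower bound, take $n=\lfloor w/\la\rfloor$. Then
$w-1<\mathbb EJ\le w$ and $\operatorname{Var}J\le w$. The expected number of
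inputs discarded by $\Gamma$ is therefore
\[
\mathbb E(w-J)_+\le1+\tfrac12\mathbb E|J-\mathbb EJ|
\le1+\tfrac12\sqrt w\le\tfrac32\sqrt w .
\]
We next bound the cost of discarding one input. In a tensor product of
channels, let $A$ be an $\ell$-qubit input of $\Phi$, with output $B$ and
environment $E$. Let $B'$ and $E'$ be the output and environment of the other
factors. By data processing and the dimension bound on conditional mutual
information,
\begin{align*}
I(X;BB')&\le I(X;AB')\le I(X;B')+2\ell,\\
I(X;AE')&\le I(X;E')+2\ell\le I(X;EE')+2\ell .
\end{align*}
So sending $A$ to the environment lowers \eqref{eq:diff} by at most $4\ell$.

Feed an optimal input for $\Phi^{\ten mw}$ into $\Gamma^{\ten m}$. By Lemma
\ref{lem:queue}, (C1) and (C2),
\[
F^{(1)}(\N_\la^{\ten mn})\ge F^{(1)}(\Gamma^{\ten m})
\ge F^{(1)}(\Phi^{\ten mw})-6m\ell\sqrt w .
\]
Dividing by $m$ and letting $m\to\infty$ gives
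\[
\frac w\la F(\N_\la)\ge nF(\N_\la)\ge wF(\Phi)-6\ell\sqrt w .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:ext}}]
Let $d=2^j$ with $j\ge4$. The channel $\mathcal R_d$ of \cite{SS} has two
$d$-dimensional inputs $A_1,A_2$. It applies independent uniformly random
Clifford unitaries to them, followed by a controlled phase gate. It outputs
$A_1$ and the names of the two unitaries. Smith and Smolin prove two facts
about it.
\begin{enumerate}
\item[(a)] Its classical capacity is at most $2$. Hence
$P^{(1)}(\mathcal R_d)\le2$.
\item[(b)] Suppose $A_1$ is maximally entangled with the reference, and $A_2$
with a further system $A_3$. Then the coherent information is $\log d$ if
$A_3$ reaches the receiver, and $0$ if $A_3$ is discarded.
\end{enumerate}
A Pauli operator on the input only permutes the Clifford labels, so
$\mathcal R_d$ is Pauli-covariant.

Let $\Delta$ denote measurement in the standard basis. Define a flagged
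channel on three $d$-dimensional inputs by
\[
\Phi=\tfrac12\big(\mathcal R_d^{A_1A_2}\ten\Delta^{A_3}\big)\oplus
\tfrac12\big(\Delta^{A_1A_2}\ten Z_{1/2}^{A_3}\big).
\]
It is Pauli-covariant on $3j$ qubits. Since $P^{(1)}(Z_{1/2})=0$, properties
(a), (C1) and (C3) give $P^{(1)}(\Phi)\le1$.

Take two uses of $\Phi$, and mark the second by primes. Prepare the input of
(b) on $A_1A_2A_3'$, and independently on $A_1'A_2'A_3$. Given the flags, the
coherent informations of these two triples add.

Consider the first triple. If $A_1A_2$ is measured, then $A_3'$ is pure given
the outcome, so the triple contributes $0$. If $\mathcal R_d$ is applied, the
triple contributes at least $0$, by (b) and data processing. It contributes
$\log d=j$ if $\mathcal R_d$ is applied and $A_3'$ arrives intact, which
happens with probability $1/8$. The second triple is symmetric, so
$Q(\Phi)\ge j/8$.

Now apply Theorem \ref{thm:swap} with $\ell=3j$ and $w=288^2$, and set
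$\Phi'=\Phi_w$ and $\Psi=\Psi_w$. We obtain $P^{(1)}(\N_\la)\le\la$ and
$Q(\N_\la)\ge\la j/16$, while $\log D=6wj$. So we may take $\kappa=1/(96w)$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

For $k\ge n/3$, the best constant in heralded averaging is set by the number
of disjoint $k$-sets that fit into $[n]$, and it can exceed the surviving
fraction $k/n$ even when $k<n/2$. An improvement of this step of \cite{GJL}
in that range would have to use a different entanglement measure, or
restrictions on the states.

We have not determined $c(k,n)$ when $k<n/3$ and $k$ does not divide $n$.
There we know only that $k/n\le c(k,n)\le1/\lfloor n/k\rfloor$, and the first
open case is $c(2,7)\in[\frac27,\frac13]$. Our construction stops because
$R^c$ then contains two disjoint $k$-sets, which cannot both recover the
quantum state that stores the mask of $R$.

Theorem \ref{thm:swap} shows that rare successes and a strongly additive
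failure branch are not enough to suppress superadditivity of quantum or
private capacity. It does not contradict the bounds of \cite{GJL} on
classical capacity, and it does not decide their conjecture for Holevo
information. We also do not know whether Pauli covariance can be dropped from
its hypotheses.

\end{document}
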